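# Optimal Strategy-Based Warm Starting for Sequences of Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium finders are often run on a sequence of related games, such as successive abstractions of one large game. We determine how much warm starting can save on such a sequence. Suppose that $k$ zero-sum normal-form games arrive one at a time, and that some unknown path through their approximate equilibria has length $P$. We give a method that finds an $\epsilon$-equilibrium of every game using, on average,

$$\tilde O\Big(1+\Big(\frac{1+P}{k}\Big)^{1/3}\epsilon^{-2/3}\Big)$$

traversals (matrix-vector products) per game. It passes a single strategy profile from each game to the next. Up to logarithmic factors and an additive constant, no deterministic method does better, whatever it remembers, even if the games differ only by added actions.

For abstractions of an extensive-form game, we give a version with first-order iterations that multiplies the cold-start bound by $\sqrt{(1+P)/k}$. We also prove that along any chain of refinements, an $\epsilon$-equilibrium needs to be replaced only a bounded number of times. For a fixed betting structure the worst case is $\exp(\Theta(1/\epsilon))$, regardless of the size of the deck or the number of refinements.

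## Introduction

A large imperfect-information game is rarely solved only once. Abstractions are refined during equilibrium finding (Brown and Sandholm 2015), payoff parameters are tuned (Brown and Sandholm 2014), and strategies are added to restricted games (McMahan, Gordon, and Blum 2003). Each change produces a new game, and one would like to reuse the work spent on the earlier ones.

Brown and Sandholm (2016) showed that Counterfactual Regret Minimization (CFR) (Zinkevich et al. 2007) can be resumed from a strategy profile alone. Their guarantee credits the solver with a number of iterations determined by the quality of that profile. They suggested extending the idea to algorithms that converge faster than CFR, and using it to allow arbitrary changes to an abstraction. However, a credit based on quality is fragile. If each change doubles the exploitability of the current profile, then the bound for each new game is still a constant fraction of the bound for a cold start. This leaves two questions. How much can warm starting save over a whole sequence of games? And is anything lost by keeping only a strategy?

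We answer both questions for deterministic solvers of normal-form games. The savings are governed by the *drift* $P$, the length of the shortest path that visits an approximate equilibrium of each game in order. The solver knows neither the path nor its length, and the payoffs may change arbitrarily. With our method, the *cubes* of the costs of the $k$ games sum to about $k$ plus $1+P$ times the cube of one cold solve. The resulting total cost matches a lower bound for solvers with unlimited memory. Thus a strategy profile is all that needs to be carried over.

Two kinds of bounds were previously available. One can solve each game from scratch. That takes $\tilde O(1/\epsilon)$ traversals with mirror prox or the excessive gap technique (Nemirovski 2004; Nesterov 2005). It takes $\tilde O(\epsilon^{-2/3})$ with the algorithm of Karmarkar, O'Carroll, and Sidford (2026), which is optimal for a single game (Kornowski and Shamir 2025). Alternatively, one can update a learner only when it is exploited, which costs $\tilde O(k+(1+P)/\epsilon^2)$ in total by mistake-bound arguments (Littlestone 1988; Herbster and Warmuth 2001). Work on meta-learning and time-varying games gives related $\epsilon^{-2}$ bounds in terms of how much the equilibria vary (Harris et al. 2023; Anagnostides et al. 2023). Up to logarithmic factors, our total of $\tilde O(k+k^{2/3}(1+P)^{1/3}\epsilon^{-2/3})$ is never worse than either. It is polynomially better than both in between their two extremes. For example, if $P=0$ and $k=\epsilon^{-4/3}$, both give $\epsilon^{-2}$ and ours gives $\epsilon^{-14/9}$.

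We also bound the drift that refinement can cause. Refining an abstraction is known to have non-monotone effects (Waugh et al. 2009), so one might fear that every refinement could invalidate every earlier solution. We show that this can happen only a bounded number of times, and we determine the order of the exponent in that bound.

Several ingredients are borrowed. Our outer loop is a relative of the level method (Lemaréchal, Nemirovskii, and Nesterov 1995), analyzed with the tracking potential of Herbster and Warmuth (2001). Our inner loop takes from Karmarkar, O'Carroll, and Sidford (2026) the ideas of learning a model of the payoffs and regularizing toward several centers at once. Its model update is in the spirit of quasi-Newton extragradient methods (Jiang, Jin, and Mokhtari 2023). We need a cost that shrinks with the search radius, so we give a new algorithm and a self-contained analysis. The lower bound uses a hidden chain of the kind used by Kornowski and Shamir (2025).

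We first fix notation and then present the warm-starting algorithm and its subroutine. The lower bound and the results on refinement follow. Proofs are in the appendix.

## Background and Notation

We consider two-player zero-sum games $G_1,\dots,G_k$. In $G_j$ the players have compact convex strategy sets $X_j$ and $Y_j$, and Player 1 receives a bilinear payoff $u_j(x,y)\in[-1,1]$. Let $Z_j=X_j\times Y_j$. For profiles $z=(x,y)$ and $w=(x',y')$, define

$$\phi_j(w,z)=u_j(x',y)-u_j(x,y'),\qquad \mathrm{gap}_j(z)=\max_{w\in Z_j}\phi_j(w,z).$$

A profile $z\in Z_j$ is an *$\epsilon$-equilibrium* if $\mathrm{gap}_j(z)\le\epsilon$. Throughout, $0<\epsilon\le 1/2$, and $\tilde O$ hides logarithmic factors.

A *traversal* of $G_j$ takes $(x,y)\in Z_j$ and returns the linear functions $u_j(\cdot,y)$ on $X_j$ and $u_j(x,\cdot)$ on $Y_j$. A *solver* is told $Z_j$, traverses $G_j$ some number $T_j$ of times, and outputs an $\epsilon$-equilibrium of $G_j$. Only then does it see $G_{j+1}$. Computation that does not access payoffs is exact and is not counted.

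Given a distance $\mathrm{dist}\le 1$ on profiles, the *drift* of the sequence is

$$P=\min\Big\{\sum_{j<k}\mathrm{dist}(z_j,z_{j+1}) : z_j\text{ is an }(\epsilon/4)\text{-equilibrium of }G_j\text{ for all }j\Big\}.$$

In particular, $P\le m-1$ if the sequence can be cut into $m$ consecutive blocks, each with a common $(\epsilon/4)$-equilibrium.

We study two settings. Each has a distance, a divergence $D$, sets $C_j\subseteq Z_j$ in which the carried profile is kept, and a scale $\Omega$.

### Normal-Form Games

Each player has $N\ge2$ actions, and the $k$ payoff matrices are arbitrary. Changing action sets are covered by treating each unavailable action as a copy of an available one. We set $\mathrm{dist}(z,z')=\|z-z'\|_1/4$, and $D(z,c)$ is the sum of the two players' Kullback–Leibler (KL) divergences. The set $C_j$ consists of the profiles whose probabilities are all at least $\epsilon/(8N)$, and $\Omega=2\ln(8N/\epsilon)$.

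### Abstractions of an Extensive-Form Game

Fix a perfect-recall game with terminal payoffs $u(h)\in[-1,1]$. Let $p(h)>0$, $x(h)$, and $y(h)$ be the contributions of chance and the two players to the probability of terminal history $h$. Then $u(x,y)=\sum_h p(h)u(h)x(h)y(h)$. An *abstraction* restricts the players to closed convex sets $X_j$ and $Y_j$ of such vectors. This includes action abstractions, perfect-recall card abstractions, and mixtures over a population of strategies.

Let $B$ be the maximum, over plays, of the product of the numbers of actions at the players' decisions. Chance nodes do not contribute to $B$. Let $x^\circ$ and $y^\circ$ act uniformly at random at every decision, so that $x^\circ(h)y^\circ(h)\ge1/B$. Define

$$\|x\|^2=\sum_h p(h)y^\circ(h)x(h)^2,\qquad \|y\|^2=\sum_h p(h)x^\circ(h)y(h)^2,$$

and $\|z\|^2=\|x\|^2+\|y\|^2$. Every strategy has norm at most 1, since $x(h)^2\le x(h)$ and terminal probabilities sum to 1. By Cauchy–Schwarz,

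$$|u(x,y)|\le\sqrt B\,\|x\|\|y\|,\qquad |\phi(w,z)|\le\sqrt B\,\|w\|\|z\|. \tag{1}$$

Profiles are nonnegative vectors, so any two satisfy $\|z-z'\|\le 2$. We set $\mathrm{dist}(z,z')=\|z-z'\|/2$, $D(z,c)=\|z-c\|^2/2$, $C_j=Z_j$, and $\Omega=4$.

## Warm-Starting Algorithm

The obvious profile to carry forward is the most recent solution, but this can be a poor choice. Let the payoff matrix alternate between $\left[\begin{smallmatrix}0&1\\0&-1\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0&-1\\0&1\end{smallmatrix}\right]$. The first column is always optimal for Player 2. The top row is optimal for Player 1 in the first game, and the bottom row is optimal in the second. A solver that returns these equilibria begins every new game with a gap of 1. Yet the drift is zero, because $\langle\frac12,\frac12\rangle$ is optimal in both.

We therefore carry a profile $c$, the *anchor*, that need not solve any of the games. The anchor moves only when we can certify that the move brings it closer to *every* good solution of the current game. Certificates come from the following subroutine.

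A *probe* of radius $\rho\in(0,\Omega]$ at $c$ either *succeeds* by returning an $\epsilon$-equilibrium of $G_j$, or *fails* by returning $w\in Z_j$ and $\eta>0$ such that

$$\eta\big(\phi_j(w,z)-\epsilon/2\big)+D(z,c)>\rho\qquad\text{for all }z\in Z_j. \tag{2}$$

Thus a failed probe supplies one response $w$ that exploits every profile near the anchor.

The algorithm has parameters $Q\ge1$ and $p\in\{2,3\}$. It starts from any anchor in $C_1$, which may be supplied by the user. On game $G_j$ it does the following for $i=0,1,2,\dots$

1. Run a probe of radius $\rho=\min\{\Omega,\,2^i\Omega/Q^p\}$ at $c$.
2. If the probe succeeds, output its equilibrium and go to the next game, leaving $c$ unchanged.
3. Otherwise, replace $c$ by $\arg\min_{z\in C_j}\{\eta\,\phi_j(w,z)+D(z,c)\}$.

Lemma 1 shows that the costs of the games add in $p$th powers.

**Lemma 1.** *If a probe of radius $\rho$ takes $O(1+Q(\rho/\Omega)^{1/p})$ traversals, then the algorithm outputs an $\epsilon$-equilibrium of every game, and*

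$$\sum_{j=1}^k T_j^{\,p}=O\big(k+(1+P)Q^p\big).$$

The next section constructs probes with $p=3$ and $p=2$. Combining them with Lemma 1 and the power-mean inequality gives our main upper bounds.

**Theorem 1.** *For normal-form games, let $Q=\epsilon^{-2/3}\,\Omega^{4/3}\ln^{7/3}(\Omega/\epsilon)$. There is a deterministic solver that keeps only one strategy profile between games and satisfies*

$$\sum_j T_j^3=O\big(k+(1+P)Q^3\big),\qquad \frac1k\sum_j T_j=O\Big(1+\Big(\frac{1+P}{k}\Big)^{1/3}Q\Big).$$

**Theorem 2.** *For arbitrary sequences of abstractions of an extensive-form game, there is a deterministic solver that keeps only one strategy profile between games and satisfies*

$$\sum_j T_j^2=O\Big(k+\frac{(1+P)B}{\epsilon^2}\Big),\qquad \frac1k\sum_j T_j=O\Big(1+\Big(\frac{1+P}{k}\Big)^{1/2}\frac{\sqrt B}{\epsilon}\Big).$$

*It stores $O(1)$ strategy-sized vectors and performs $O(1)$ Euclidean projections onto $Z_j$ per traversal.*

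Both solvers also benefit from a good initial profile on a single game, without being told how good it is.

**Corollary 1.** *Suppose the initial anchor $c$ satisfies $D(z,c)\le d$ for some $(\epsilon/2)$-equilibrium $z\in C_1$ of $G_1$. Then, under the assumption of Lemma 1, $T_1=O(1+Q(d/\Omega)^{1/p})$.*

## Choosing the Probe

In this section the game is fixed, so we drop the index $j$. Both probes work on the problem $\min_z\max_w\phi(w,z)$, with short steps for $z$ and long steps for $w$. The first is mirror prox.

**Lemma 2.** *In an abstraction of an extensive-form game, a probe can be implemented with $\lceil4\sqrt{B\rho\Omega}/\epsilon\rceil$ iterations of Euclidean mirror prox.*

The second takes much longer steps by learning the payoffs as it goes.

**Lemma 3.** *In a normal-form game, a probe can be implemented with $O(1+Q(\rho/\Omega)^{1/3})$ traversals, where $Q$ is as in Theorem 1.*

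We now describe this probe. We allow $z$ and $w$ to be arbitrary distributions over pairs of actions, and we view $c$ as a product distribution. Then $\mathrm{KL}(\cdot\|c)\le\Omega$, and $\phi(w,z)=w^\top Jz$ for the skew-symmetric matrix $J_{(a',b'),(a,b)}=u(a',b)-u(a,b')$. The function $\phi$ depends only on marginals, so it suffices to output the marginals of what we find. We halve the payoffs and $\epsilon$, keeping $\Omega$ fixed, so that the entries of $J$ lie in $[-1,1]$. This only rescales $\eta$ in (2).

A *point* is a pair of distributions $v=(v^z,v^w)$. For a matrix $M$, let $F_M(v)=(M^\top v^w,-Mv^z)$, and write $F=F_J$. Evaluating $F$ takes two traversals. Define

$$V(q,v)=\frac{\mathrm{KL}(q^z\|v^z)}{\rho}+\frac{\mathrm{KL}(q^w\|v^w)}{\Omega},\qquad \mathrm{Step}(v,e)=\arg\min_q\{\langle e,q\rangle+V(q,v)\}.$$

That is, Step multiplies $v^z$ by $\exp(-\rho e^z)$ and $v^w$ by $\exp(-\Omega e^w)$, and normalizes each.

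Let $K$ be the least positive integer for which $H=2^{K-1}$ satisfies

$$H^3\ge 2^{19}K^7\Omega^3\rho/\epsilon^2. \tag{3}$$

Set $S=\sum_{l=0}^{K-1}2^{-l}$ and

$$\lambda_l=2^{-l}/S,\qquad \kappa=K/S\in[1,K],\qquad r=3\kappa/H,\qquad \alpha=2r/\epsilon.$$

For each *level* $l\in\{0,\dots,K-1\}$, cut $\{1,\dots,H\}$ into consecutive *windows* of length $2^l$. The payoff model starts at $M_1=0$. Iteration $t$ has four parts.

1. **Centers.** Let $c_{l,t}$ be the average of the points $v_s^+$ over the level-$l$ window preceding the one that contains $t$. In the first window, $c_{l,t}=(c,c)$. Let $b_t$ be the normalized geometric mean $\prod_l c_{l,t}^{\lambda_l}$, and evaluate $F(b_t)$.

2. **Prediction.** Find $\alpha_t\in(0,\alpha]$ and $v_t$ with
$$v_t=\mathrm{Step}\big(b_t,\ \alpha_t[F(b_t)+F_{M_t}(v_t-b_t)]\big),\qquad V(v_t,b_t)\le r,$$
such that $\alpha_t=\alpha$ or $V(v_t,b_t)=r$.

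3. **Correction.** Evaluate $F(v_t)$ and set $v_t^+=\mathrm{Step}(b_t,\alpha_tF(v_t))$.

4. **Model update.** Let $\nu_t$ be the coordinatewise maximum of $b_1,v_1,\dots,b_t,v_t$, and define $\|M\|_t^2=\sum_{i,i'}\nu_t^w(i)\,\nu_t^z(i')\,M_{ii'}^2$. Among matrices $M$ with entries in $[-1,1]$ and $F_M(v_t-b_t)=F(v_t)-F(b_t)$, let $M_{t+1}$ be the closest to $M_t$ in this norm.

The prediction needs no traversals and always exists. For a fixed step size, its equation is the optimality condition of a strongly convex-concave saddle problem. The solution is unique, is continuous in the step size, and equals $b_t$ at step size zero. So if step size $\alpha$ moves too far, some smaller step size gives $V(v_t,b_t)=r$.

Define the total weight and total movement

$$A_t=\sum_{s\le t}\alpha_s,\qquad U_t=\sum_{s\le t}\sum_l\lambda_lV(v_s,c_{l,s}).$$

The probe stops at the first iteration $t^*$ with $\epsilon A_{t^*}/2+U_{t^*}\ge3\kappa$. Let $(\bar z,\bar w)$ be the $\alpha_t$-weighted average of the points $v_t$. If $\mathrm{gap}(\bar z)\le\epsilon$, the probe returns $\bar z$. Otherwise it returns $\bar w$ and $\eta=\rho A_{t^*}/\kappa$.

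## Limits of Warm Starting

The solver of Theorem 1 forgets every payoff it has observed as soon as a probe ends. One might expect a solver that keeps regrets, models, or its entire history to do better. In the worst case it cannot.

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. For all integers $1\le m\le k$ and every deterministic solver, there is a normal-form game with $O(k^2/\epsilon)$ actions, and a sequence of $k$ growing action abstractions of it with $1+P\le m$, on which*

$$\frac1k\sum_jT_j\ \ge\ \frac{\gamma}{\ln(k/\epsilon)}\Big(\frac mk\Big)^{1/3}\epsilon^{-2/3}-1.$$

In the construction, each new batch of actions forces Player 1 to find a small, well-hidden correction to its strategy. The corrections are mutually orthogonal. Hence $k/m$ of them, each of size about $\sqrt{m/k}$, fit into a single strategy that is optimal in $k/m$ consecutive games.

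## Refining an Abstraction

A sequence of abstractions is a *chain* if $Z_1\subseteq Z_2\subseteq\dots\subseteq Z_k$. The value can rise whenever Player 1 is refined and fall whenever Player 2 is refined. Nevertheless, the drift of a chain is bounded independently of its length and of the number of chance outcomes.

**Theorem 4.** *Let $0<\delta\le1/10$.*

*(a) Every chain of abstractions of an extensive-form game can be cut into at most $\exp(1+\pi\sqrt B/\delta)$ consecutive blocks, each of which has a common $\delta$-equilibrium. This part holds for all $\delta>0$.*

*(b) There is a game in which each player makes one binary decision, and a chain of at least $\exp(1/(\pi\delta)-2)$ card abstractions of it, in which no two consecutive abstractions have a common $\delta$-equilibrium. Each refinement reveals one more bit to one player.*

The proof connects refinement to the classical logarithmic growth of triangular truncation (Kwapień and Pełczyński 1970). The same phenomenon governs the margins of threshold functions (Forster et al. 2003). Applying part (a) with $\delta=\epsilon/4$ in Theorem 2 gives the following.

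**Corollary 2.** *On any chain of $k$ abstractions, the solver of Theorem 2 uses $O(k)+\exp(O(\sqrt B/\epsilon))$ traversals in total.*

So, apart from a fixed overhead, each refinement costs a constant number of traversals, however the refinements are chosen. The example in part (b) uses a very large deck. On any particular chain, the solver pays only for that chain's drift.

## Conclusions and Future Research

We determined the deterministic traversal complexity of solving a sequence of zero-sum normal-form games, up to logarithmic factors and a constant per game. The optimum is attained by a solver that carries only a strategy profile between games. The same outer loop warm starts mirror prox under arbitrary changes to an abstraction, and chains of refinements have bounded drift.

Some limitations remain. Theorem 1 counts traversals only, and its probe stores a payoff model and solves convex subproblems. Theorem 2 has first-order iterations, but we do not know whether it is optimal among methods with so little working memory. Theorem 3 does not cover randomized solvers. We have run no experiments, and it would be useful to measure the drift of the abstraction sequences that arise in poker.

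## Appendix

### Proof of Lemma 1 and Corollary 1

*Proof.* Take $(\epsilon/4)$-equilibria that attain $P$. In the normal-form setting, mix each with the uniform profile at weight $\epsilon/8$. The gap is convex and at most 2, so in both settings we obtain $z_j^*\in C_j$ with $\mathrm{gap}_j(z_j^*)\le\epsilon/2$ and $\sum_j\mathrm{dist}(z_j^*,z_{j+1}^*)\le P$.

Let $\Psi(z,c)=\sum_a z(a)\ln(1/c(a))$ in the normal-form setting, summing over both players' actions. Let $\Psi=D$ in the extensive-form setting. In both settings $\Psi-D$ does not depend on $c$. Moreover, for every anchor $c$,

$$0\le D(z,c)\le\Psi(z,c)\le\Omega,\qquad |\Psi(z,c)-\Psi(z',c)|\le\Omega\,\mathrm{dist}(z,z').$$

Suppose a probe of radius $\rho$ fails in $G_j$ and the anchor moves to $c'$. The three-point inequality for Bregman proximal steps, followed by (2) at $z=c'$, gives

$$\begin{aligned}\eta\big(\phi_j(w,z_j^*)-\epsilon/2\big)+D(z_j^*,c)&\ge\eta\big(\phi_j(w,c')-\epsilon/2\big)+D(c',c)+D(z_j^*,c')\\&>\rho+D(z_j^*,c').\end{aligned}$$

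Since $\phi_j(w,z_j^*)\le\epsilon/2$, we conclude that

$$D(z_j^*,c')<D(z_j^*,c)-\rho. \tag{4}$$

In particular, a probe of radius $\Omega$ cannot fail, so every game is solved.

Let $s_j$ be the sum of the failed radii in $G_j$. The potential $\Psi(z_j^*,c)$ starts at most $\Omega$ and is never negative. It falls by at least $s_j$ during $G_j$, and it rises by at most $\Omega\,\mathrm{dist}(z_j^*,z_{j+1}^*)$ between games. Hence $\sum_js_j\le(1+P)\Omega$.

Every radius used satisfies $Q(\rho/\Omega)^{1/p}\ge1$. Summing a geometric series, $T_j=O(Q(\rho/\Omega)^{1/p})$, where $\rho$ is the last radius used in $G_j$. This radius either equals $\Omega/Q^p$ or is at most $2s_j$. Therefore $T_j^p=O(1+Q^ps_j/\Omega)$, and summing over $j$ proves the lemma.

For the corollary, apply (4) with $z$ in place of $z_1^*$ to get $s_1\le d$. □

### Proof of Lemma 2

*Proof.* We use the following result of Nemirovski (2004). Let $F$ be monotone and $L$-Lipschitz in a Euclidean norm on a compact convex set. Then $T$ iterations of mirror prox from $v_0$, each with two evaluations of $F$ and two projections, produce feasible points with $\sum_{t\le T}\langle F(v_t),v_t-q\rangle\le L\|q-v_0\|^2/2$ for all feasible $q$.

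Apply this to the saddle operator of $\min_z\max_w\phi(w,z)$ on $Z\times Z$, with squared norm $\|z\|^2/\rho+\|w\|^2/\Omega$. By (1) we may take $L=\sqrt{B\rho\Omega}$. Start from the projection of $(c,c)$, which is at least as close as $(c,c)$ to every feasible point. After $T\ge4L/\epsilon$ iterations, the averages satisfy

$$\phi(w,\bar z)-\phi(\bar w,z)\le\frac\epsilon4\Big(\frac{D(z,c)}\rho+1\Big)\qquad\text{for all }z,w\in Z.$$

If $\mathrm{gap}(\bar z)\le\epsilon$, return $\bar z$. Otherwise, maximizing over $w$ gives (2) for $\bar w$ and $\eta=4\rho/\epsilon$. □

### Lemma 4

Lemma 4 shows that the probe of Lemma 3 stops on time, and that all of its points lie below one measure of small total mass. We use three standard inequalities for distributions $\mu$ and $\mu'$:

$$\|\sqrt\mu-\sqrt{\mu'}\|_2^2\le\mathrm{KL}(\mu\|\mu'),\qquad \|\mu-\mu'\|_1^2\le2\,\mathrm{KL}(\mu\|\mu'),\qquad \sum_i\frac{(\mu_i-\mu_i')^2}{\max\{\mu_i,\mu_i'\}}\le2\,\mathrm{KL}(\mu\|\mu'). \tag{5}$$

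The last follows from Taylor's theorem applied to $s\ln s$. Also, since $b_t$ is a normalized geometric mean,

$$\sum_l\lambda_lV(q,c_{l,t})=V(q,b_t)+\zeta_t\qquad\text{for all }q, \tag{6}$$

where $\zeta_t$ does not depend on $q$. Taking $q=b_t$ shows that $\zeta_t\ge0$.

**Lemma 4.** *We have $t^*\le H$, and each of $\nu_{t^*}^z$ and $\nu_{t^*}^w$ has total mass at most $16K^2\Omega$.*

*Proof.* Each iteration has $\epsilon\alpha_t/2=r$ or $V(v_t,b_t)=r$. By (6), it raises $\epsilon A_t/2+U_t$ by at least $r=3\kappa/H$. So $t^*\le H$.

Fix one of the two components and omit its superscript. Since $\rho\le\Omega$, its KL divergence is at most $\Omega V$. Let $f_t=\sqrt{v_t}$, a Euclidean unit vector. Call a window *complete* if it lies in $\{1,\dots,t^*-1\}$. For a complete window $W$, let $f_W$ be the mean of $f_t$ over $W$. If $W$ has level $l\ge1$, the means over its two halves are $f_W\pm\Delta_W$ for some vector $\Delta_W$. The center $c_{l,t}$ is constant on $W$, and the mean minimizes average squared distance, so

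$$\|\Delta_W\|_2^2\le2^{-l}\sum_{t\in W}\|f_t-f_W\|_2^2\le2^{-l}\sum_{t\in W}\|f_t-\sqrt{c_{l,t}}\|_2^2.$$

Sum over complete windows. By (5) and the stopping rule,

$$\sum_W\|\Delta_W\|_2^2\le S\,\Omega\,U_{t^*-1}\le3K\Omega.$$

The set $\{1,\dots,t^*-1\}$ is a disjoint union of at most $K$ maximal complete windows. If $t$ lies in the maximal window $W_0$, then $f_t$ is the sum of $f_{W_0}$ and at most $K-1$ vectors $\pm\Delta_W$. Applying Cauchy–Schwarz in each coordinate,

$$\sum_i\max_{t<t^*}v_t(i)\le K\Big(\sum_{W_0}\|f_{W_0}\|_2^2+\sum_W\|\Delta_W\|_2^2\Big)\le K(K+3K\Omega)\le4K^2\Omega.$$

Including $v_{t^*}$ raises this to at most $5K^2\Omega$. Finally, $b_t(i)\le2v_t(i)+2\big(\sqrt{b_t(i)}-\sqrt{v_t(i)}\big)^2$. Summed over $i$ and $t$, these squares total at most $H\Omega r\le3K\Omega$. The mass of $\nu_{t^*}$ is thus at most $10K^2\Omega+6K\Omega\le16K^2\Omega$. □

### Lemma 5

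Lemma 5 bounds the total effect of errors in the model.

**Lemma 5.** $\sum_{t\le t^*}V(v_t,v_t^+)\le1$.

*Proof.* Let $\tau_t=\|M_{t+1}-M_t\|_t$. The matrix $M_{t+1}$ is the projection of $M_t$ onto a convex set containing $J$, so

$$\tau_t^2\le\|J-M_t\|_t^2-\|J-M_{t+1}\|_t^2.$$

The weights of the norms are nondecreasing in $t$, and the entries of $J-M_t$ lie in $[-2,2]$. With $\nu_0=0$, Lemma 4 gives

$$\sum_t\tau_t^2\le\sum_t\big(\|J-M_t\|_t^2-\|J-M_t\|_{t-1}^2\big)\le4(16K^2\Omega)^2=2^{10}K^4\Omega^2. \tag{7}$$

Let $\beta=\alpha^2\rho\Omega r=4r^3\rho\Omega/\epsilon^2$. By (3) and $r\le3K/H$, we have $\beta\le2^{-12}K^{-4}\Omega^{-2}$.

Let $d=v_t-b_t$ and $e=F_{J-M_t}(d)=F_{M_{t+1}-M_t}(d)$. Then $v_t^+=\mathrm{Step}(v_t,\alpha_te)$. We have $\mathrm{KL}(v_t^z\|b_t^z)\le\rho r$, and $\nu_t$ dominates both $v_t$ and $b_t$. So Cauchy–Schwarz and (5) give

$$\sum_iv_t^w(i)\,e^w(i)^2\le\tau_t^2\sum_{i'}\frac{d^z(i')^2}{\nu_t^z(i')}\le2\rho r\tau_t^2,\qquad \|e^w\|_\infty^2\le4\|d^z\|_1^2\le8\rho r.$$

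Let $\xi=\alpha_t\Omega e^w$. Then $\|\xi\|_\infty^2\le8\beta\Omega\le1$, so $\exp(-\xi)\le1-\xi+\xi^2$. Taking expectations under $v_t^w$,

$$\frac{\mathrm{KL}(v_t^w\|v_t^{+w})}{\Omega}=\frac{\mathbb E\,\xi+\ln\mathbb E\exp(-\xi)}\Omega\le\frac{\mathbb E\,\xi^2}\Omega\le2\beta\tau_t^2.$$

The other component is handled in the same way with $\rho$ and $\Omega$ exchanged, using $8\beta\rho\le1$. Thus $V(v_t,v_t^+)\le4\beta\tau_t^2$, and (7) completes the proof. □

### Proof of Lemma 3

*Proof.* Fix a point $q=(z,w)$. The multiplicative form of $v_t^+$ gives the identity

$$\alpha_t\langle F(v_t),v_t-q\rangle=V(q,b_t)-V(v_t,b_t)-V(q,v_t^+)+V(v_t,v_t^+).$$

By (6), the right side equals

$$\sum_l\lambda_l\big[V(q,c_{l,t})-V(q,v_t^+)\big]-\sum_l\lambda_lV(v_t,c_{l,t})+V(v_t,v_t^+).$$

We sum the bracketed terms over $t\le t^*$, one level at a time. Consider a finished window with center $c_W$, and let $c_{W'}$ be the average of its points $v_t^+$, which is the next center. Since $V(q,\cdot)$ is convex, this window contributes at most $[V(q,c_W)-V(q,c_{W'})]/S$. An unfinished last window contributes at most $V(q,c_W)/S$. So each level telescopes to at most $V(q,(c,c))/S$.

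We have $\langle F(v_t),v_t-q\rangle=\phi(w,v_t^z)-\phi(v_t^w,z)$. Using Lemma 5, $\mathrm{KL}(w\|c)\le\Omega$, and $\kappa\ge1$, we obtain

$$A_{t^*}\big[\phi(w,\bar z)-\phi(\bar w,z)\big]+U_{t^*}\le\frac\kappa\rho\mathrm{KL}(z\|c)+2\kappa.$$

If $\mathrm{gap}(\bar z)>\epsilon$, choose $w$ with $\phi(w,\bar z)>\epsilon$. Then for every $z$,

$$A_{t^*}\big(\phi(\bar w,z)-\epsilon/2\big)+\frac\kappa\rho\mathrm{KL}(z\|c)>\frac\epsilon2A_{t^*}+U_{t^*}-2\kappa\ge\kappa.$$

For product distributions, $\mathrm{KL}(z\|c)=D(z,c)$. Multiplying by $\rho/\kappa$ gives (2).

The probe uses at most $4H$ traversals, since the values needed at $\bar z$ and $\bar w$ follow by linearity. Because $\rho\le\Omega$, we have $K=O(\ln(\Omega/\epsilon))$. By the minimality of $K$ in (3),

$$H=O\big(1+K^{7/3}\Omega(\rho/\epsilon^2)^{1/3}\big)=O\big(1+Q(\rho/\Omega)^{1/3}\big).\qquad\square$$

### Proof of Theorem 3

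*Proof.* Let $h=\lceil k/m\rceil$, $n=\lceil8k/\epsilon\rceil$, and $\Gamma=4\sqrt{\ln n}$. Let $\ell$ be the largest nonnegative integer with $2\Gamma^3\ell^{3/2}\sqrt h\,\epsilon<1$. It suffices to force $k\ell$ traversals, and we may assume $\ell\ge1$. Note that $n\ge8k\ell$. Set

$$\theta=\frac1{\Gamma\sqrt{h\ell}},\qquad\lambda=\frac1{2\Gamma^2\sqrt\ell},\qquad\text{so that}\quad \epsilon<\frac{\lambda\theta}{\sqrt\ell}\le1.$$

*The games.* Divide the $k$ stages into $m$ consecutive nonempty *phases* of at most $h$ stages. Each phase begins by adding $n$ rows. Each stage adds $2n$ columns $(b,\pm)$, for $b\in[n]$. A row receives $+1$ against a column of an earlier phase and $-1$ against a column of a later phase. Within a phase, row $a$ receives $\pm E(a,b)$ against column $(b,\pm)$ of a stage, where

$$E(a,b)=\lambda\sum_{i=1}^\ell\big(f_i(a)-f_{i-1}(a)\big)g_i(b),\qquad f_0=\theta\mathbf 1.$$

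Each stage has its own vectors $f_1,\dots,f_\ell,g_1,\dots,g_\ell\in\mathbb R^n$, each with mean square 1. The $g_i$ of a stage are mutually orthogonal. The $f_i$ with $i\ge1$ of an entire phase are orthogonal to each other and to $\mathbf 1$.

*Choosing the vectors.* Within a stage, list the solver's queries, followed by its output, as $(x_1,y_1),(x_2,y_2),\dots$. Let $\hat x_i$ be the restriction of $x_i$ to the current phase's rows. Let $\hat y_i(b)=y_i(b,+)-y_i(b,-)$ on the current stage's columns. For $i=1,\dots,\ell$, once item $i$ has been submitted or the list has ended, draw $f_i$ and then $g_i$ uniformly at random subject to the conditions above. We also require $f_i$ to be orthogonal to every $\hat x$ submitted so far in this stage, and $g_i$ to every such $\hat y$.

Since $\hat x_i\perp f_{i'}$ and $\hat y_i\perp g_{i'}$ for all $i'\ge i$, the products $\hat x_i^\top E$ and $E\hat y_i$ depend only on vectors already drawn. So every query can be answered consistently with the final game. If the solver reaches $k\ell$ traversals in total, or is undefined on the answers, we draw all remaining vectors without further submissions.

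*The payoffs are bounded.* Each vector is uniform on the sphere of Euclidean radius $\sqrt n$ in a subspace of dimension at least $n-3k\ell\ge n/2$. Hence, conditionally on the past, each coordinate $\chi$ satisfies $\mathbb E\exp(s\chi)\le\exp(s^2)$ for all real $s$. Consider a sum of coordinates from $q$ successively drawn vectors, with predictable coefficients of absolute value at most $L$. By the Chernoff bound, its absolute value exceeds $\Gamma L\sqrt q$ with probability at most $2\exp(-\Gamma^2/4)=2n^{-4}$. A union bound over at most $n^3$ events shows that, with positive probability:

1. every $|f_i(a)|$ is at most $\Gamma$;
2. in every phase, the sum $\bar f$ of all the $f_i$ with $i\ge1$ satisfies $\|\bar f\|_\infty\le\Gamma\sqrt{h\ell}=1/\theta$;
3. every $|E(a,b)|$ is at most $2\lambda\Gamma^2\sqrt\ell=1$.

For the third item, clip the predictable coefficients $f_i(a)-f_{i-1}(a)$ to $[-2\Gamma,2\Gamma]$. This has no effect when the first item holds. Fix an outcome with all three properties. The solver is deterministic, so its run on the resulting game agrees with the simulated run.

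*The drift is small.* In a given phase, let $x^*=(\mathbf 1+\theta\bar f)/n$ on that phase's rows. This is a distribution, and $x^*\cdot f_i=\theta$ for $i=0,\dots,\ell$ in every stage of the phase. So $x^*$ earns 0 against the phase's columns and 1 against earlier columns. Let $y^*$ be uniform on the columns of the phase's first stage. It holds the phase's rows to 0 and earlier rows to $-1$. Thus $(x^*,y^*)$ is an exact equilibrium of every game in the phase, the value is always 0, and $P\le m-1$.

*The solver is slow.* Suppose it uses fewer than $k\ell$ traversals. Then it uses fewer than $\ell$ in some stage, and its output there has $\hat x\cdot f_\ell=0$. Let $\sigma$ be the total mass of $\hat x$, so that $\hat x\cdot f_0=\sigma\theta$. Since the $g_i$ are orthogonal with mean square 1,

$$\|\hat x^\top E\|_\infty\ge\lambda\Big(\sum_{i=1}^\ell(\hat x\cdot f_i-\hat x\cdot f_{i-1})^2\Big)^{1/2}\ge\frac{\sigma\lambda\theta}{\sqrt\ell}.$$

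Some column of this stage therefore holds the output to at most $-(1-\sigma)-\sigma\lambda\theta/\sqrt\ell<-\epsilon$. Its gap exceeds $\epsilon$, which is a contradiction. □

### Proof of Theorem 4

*Proof.* (a) Cut the chain greedily into maximal blocks that have a common $\delta$-equilibrium. Let the blocks start at $s_1<\dots<s_m$. By nestedness and maximality, every $z\in Z_{s_{a-1}}$ has $\mathrm{gap}_{s_a}(z)>\delta$. By the minimax theorem, there is a single $w_a=(x_a,y_a)\in Z_{s_a}$ with $\phi(w_a,z)>\delta$ for all $z\in Z_{s_{a-1}}$. Choose any $w_1\in Z_{s_1}$. Then $\phi(w_a,w_b)>\delta$ whenever $a>b$.

Hilbert's inequality (Hardy, Littlewood, and Pólya 1952) states that the matrix with zero diagonal and off-diagonal entries $1/(a-b)$ has operator norm at most $\pi$. By (1), we can write $u(x_a,y_b)$ as an inner product of a vector of norm at most 1, depending only on $a$, with a vector of norm at most $\sqrt B$, depending only on $b$. Applying the inequality in each coordinate and then Cauchy–Schwarz,

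$$\delta m(\ln m-1)\le\delta\sum_{a>b}\frac1{a-b}\le\sum_{a>b}\frac{\phi(w_a,w_b)}{a-b}=\sum_{a\ne b}\frac{u(x_a,y_b)}{a-b}\le\pi\sqrt B\,m.$$

This proves (a).

(b) Let $n=\lceil\exp(1/(\pi\delta)-2)\rceil$ and $\theta=1/(1+\ln n)$, so that $\theta>\pi\delta$. We use the square-root factorization of the triangular all-ones matrix (see Fichtenberger, Henzinger, and Upadhyay 2023). Let $\omega_l=\binom{2l}l4^{-l}$ be the Taylor coefficients of $(1-s)^{-1/2}$. They satisfy $\sum_{l=0}^d\omega_l\omega_{d-l}=1$ and $\omega_l^2\le1/(l+1)$. For $i,j\in[n]$, define

$$p_i=\sum_{l=i}^n\omega_{l-i}\mathbf e_l,\qquad q_j=\sum_{l=1}^j\omega_{j-l}\mathbf e_l.$$

Their squared norms are at most $1+\ln n$. Pad each vector in a new coordinate of its own to make this an equality, and normalize. We obtain unit vectors with $\langle p_i,q_j\rangle=\theta$ for $i\le j$ and $\langle p_i,q_j\rangle=0$ for $i>j$.

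Let $g$ be a standard Gaussian vector. Chance deals Player 1 the bits $s_i=\mathrm{sign}\langle p_i,g\rangle$ and Player 2 the bits $t_j=\mathrm{sign}\langle q_j,g\rangle$. The players simultaneously choose $a,b\in\{\pm1\}$, and Player 1 receives $a(t_n-b)/2$. This is a finite game with $B=4$. In abstraction $(i,j)$, Player 1 sees its first $i$ bits and Player 2 sees its first $j$ bits. The chain is $(1,1),(2,1),(2,2),(3,2),\dots,(n,n)$.

In $(j,j)$, let Player 2 play $b=t_j$. The unit vectors $q_j$ and $q_n$ have the same inner products with $p_1,\dots,p_j$. Hence $(s_1,\dots,s_j,t_j)$ and $(s_1,\dots,s_j,t_n)$ have the same distribution. Every strategy of Player 1 then earns 0, so the value is at most 0.

In $(j+1,j)$, let Player 1 play $a=s_{j+1}$. This bit is unbiased and independent of $t_1,\dots,t_j$. By Sheppard's formula for the signs of correlated Gaussians, it earns

$$\tfrac12\,\mathbb E[s_{j+1}t_n]=\frac{\arcsin\theta}{\pi}>\delta$$

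against every strategy of Player 2.

So consecutive values differ by more than $\delta$. If $(x,y)$ were a $\delta$-equilibrium of two consecutive abstractions, both values would lie in the interval $[\min_{y'}u(x,y'),\max_{x'}u(x',y)]$ computed in the finer one. That interval has length at most $\delta$, which is a contradiction. □
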